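# Batched Online Caching with Autoregressive Predictions and Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

An online cache stores $C$ out of $N\ge 2C$ files, serves $n$ batches of $m$ requests, and pays $D$ for each file it fetches. Optimistic policies use a prediction of the next batch. The known regret bound for OFTPL (Optimistic Follow the Perturbed Leader) in this setting is at least of order $\sqrt{CDT}$, where $T=nm$, however small the prediction errors are. We study how far this can be improved when the prediction is a linear function of past batches.

Consider a predictor built from $k$ layers of averaging, such as the previous batch, a moving average, exponential smoothing or polynomial extrapolation. Let $P(z)$ be its error filter, let $\sigma$ bound its root-mean-square error, and let $L_*$ solve $\sigma L=(D+\sigma)P(1-1/L)$. For an oblivious adversary and known $n$ and $\sigma$, we prove that the minimax regret is

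$$\Theta\Big(C(D+\sigma)\sqrt{n\ln(eN/C)/L_*}\Big),$$

with constants depending only on $k$. The lower bound assumes $\sigma\ge2^{k+1}$, $m\ge N(D+\sigma)/L_*$ and a long enough horizon. For smaller batches, down to $m=2C\sigma$, we determine the regret within a factor $O(\sqrt{\ln(eN/C)})$. Under similar conditions, the exponent of $D$ for any linear predictor of finite order is fixed by the multiplicity of the root $z=1$ of $P$.

The optimal policy adds a discounted forecast of future batches to the perturbed counts. A two-file example shows that the usual one-step hint misses the optimal rate under every nondecreasing learning rate.

# Chapter 1. Introduction

Online learning gives caching policies whose guarantees need no statistical model of the requests. Their performance is measured by regret, the loss with respect to the best fixed cache in hindsight. When fetching is free, accurate predictions make the regret small. When fetching is costly, the regret also depends on how the predictions are made. This work quantifies that dependence.

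## 1.1 Caching Problem

A fetch of cost $D$ pays off only if the new file collects $D$ more requests than the file it replaces. This may take many batches, so even an exact prediction of the next batch may not tell us whether to fetch.

Zhang's thesis [1] studies predictions, batches and switching costs together. Its bounds for OFTPL ([1], Theorems 3.3 and 3.4) contain a term of order $\sqrt{CDT}$ that does not decrease with the error. Lemma 3.7 there evaluates the bound for two simple predictors, the mean batch and a sampled past batch.

Such predictors carry information that the bound does not use. If the previous batch predicts well, then popularity changes slowly, and an advantage seen now will last for some time. We compute how long it can be trusted and what regret follows.

## 1.2 Related Works

Paschos et al. [2] introduced no-regret caching, and Bhattacharjee et al. [3] analysed FTPL for it. Mukhopadhyay and Sinha [4] added switching costs, and Si Salem et al. [5] treated batches. Mhaisen et al. [6] introduced OFTPL for caching. Faticanti and Neglia [7] studied optimistic caching with batches, including the mean and previous-batch predictors. Neither [6] nor [7] charges for fetching.

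Regret bounds in terms of prediction errors go back to Chiang et al. [8] and Rakhlin and Sridharan [9]. The closest work with switching costs is by Gofer [10]. He showed that the quadratic variation of the losses alone cannot bound the regret, and gave a bound that also uses their total length. This corresponds to a constant predictor, and our exponent in that case agrees with his bound. With exact one-step lookahead, the optimal rate in smoothed online learning still grows as the square root of the horizon [11]. Multi-step forecasts with stochastic errors were studied in [12]. We know of no earlier result that gives the minimax regret with switching costs as a function of the predictor.

Several of our ingredients are classical:

- Gârleanu and Pedersen [13] aim at a discounted forecast in a stochastic trading model with quadratic costs.
- Discounted forecasts of autoregressions were computed by Hansen and Sargent [14], and temporal-difference errors are due to Sutton [15].
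- Our telescoping step is a form of the be-the-leader argument [16].
- Our lower bound starts from the block construction for switching costs [17] and the staged construction of [18]. We shape the blocks to suit the predictor.

## 1.3 Contribution

1) For arbitrary hints, we bound the regret of OFTPL, including switching costs, by the temporal-difference errors of the hints (Theorem 3.1). The proof does not bound the number of fetches separately. It shows that a fetch pays for itself when one file overtakes another quickly.

2) For every cascade of averages we prove an upper bound and a lower bound for all policies (Theorems 3.2 and 3.3). They match when the batch size, horizon and error level exceed explicit thresholds (Corollary 3.1). The constants do not depend on the averaging weights or the window lengths.

3) Under similar conditions, we find the rate for every linear predictor of finite order, with constants depending on the predictor (Theorem 3.4).

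4) We give a two-file sequence, predicted within one request per file, on which OFTPL as used in [1] has regret $\Omega(D\sqrt n)$. Our policy has regret $O(D^{3/4}\sqrt n)$ on it (Theorem 3.5).

# Chapter 2. Online Learning for Caching with Predictions

## 2.1 System Description

**Cache Configuration:** Before batch $t$ the policy chooses $y_t\in\mathcal Y=\{y\in\{0,1\}^N:\sum_i y_i\le C\}$. We assume $N\ge2C$ throughout.

**Request:** Batch $t$ is a vector $x_t\in\mathbb Z_{\ge0}^N$ with $\sum_i x_{t,i}=m$. The sequence is fixed before the policy draws its random numbers. We write $X_t=x_1+\dots+x_t$.

**Regret:** We define

$$R=\max_{u\in\mathcal Y}\langle u,X_n\rangle-\sum_{t=1}^n\langle y_t,x_t\rangle+\frac D2\sum_{t=2}^n\|y_t-y_{t-1}\|_1 .$$

Charging for the initial load would add at most $CD$.

**Prediction:** The prediction of $x_t$ is $\tilde x_t$, and its error is $e_t=x_t-\tilde x_t$. Let $S(v)$ be the sum of the $C$ largest entries of $v$. We measure errors by the root mean square of their $C$ largest magnitudes,

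$$\|v\|_{(C)}=\sqrt{S(v_1^2,\dots,v_N^2)/C}.$$

This is a norm, and it is at most $\min\{\|v\|_\infty,\|v\|_2/\sqrt C\}$. A sequence has *error level* $\sigma>0$ if

$$\sum_{t=1}^n\|e_t\|_{(C)}^2\le n\sigma^2. \tag{2.1}$$

**Table 2.1.** Notation

| Notation | Definition |
|---|---|
| $T=nm$ | Total number of requests |
| $\Lambda$ | $\ln(eN/C)$ |
| $\kappa$ | $1+D/\sigma$ |
| $\mathrm{top}(v)$ | Indicator vector of the $C$ largest entries of $v$ |
| $\lVert F\rVert_1$ | Sum of the absolute coefficients of a power series $F$ |

## 2.2 Linear Predictors

A linear predictor starts from a known reference vector $\mu\ge0$ with $\sum_i\mu_i=m$, obtained for example in a warm-up interval. It predicts

$$\tilde x_t=\mu+\sum_{j\ge1}a_j(x_{t-j}-\mu),\qquad\text{where }x_t=\mu\text{ for }t\le0. \tag{2.2}$$

Its *error filter* is $P(z)=1-\sum_{j\ge1}a_jz^j$. Power series act on sequences by letting $z$ be a delay of one batch. With this convention, $e=P(x-\mu)$.

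We write $R^*$ for the minimax expected regret. The infimum is over randomized policies that know $P$, $\mu$ and all parameters. The supremum is over $\mu$ and all sequences satisfying (2.1).

**Definition 2.1:** A filter is an *average* if $a_j\ge0$ and $\sum_j a_j\le1$. A *cascade of order* $k\ge0$ is a product of $k$ averages.

In a cascade, each layer predicts the error left by the preceding layers. For example, $(1-z)^2$ gives linear extrapolation, $\tilde x_t=2x_{t-1}-x_{t-2}$.

An average $P_i$ is positive on $[0,1)$, and concave and nonincreasing on $[0,1]$. It satisfies $\|P_i\|_1\le2$. Moreover, $1/P_i=\sum_{r\ge0}(1-P_i)^r$ has nonnegative coefficients. Hence every cascade satisfies, for $0\le\rho<1$,

$$\|P\|_1\le2^k,\qquad P\Big(\frac{1+\rho}2\Big)\ge2^{-k}P(\rho),\qquad \frac1{P(z)}=\sum_{j\ge0}c_jz^j\ \text{ with }c_j\ge0. \tag{2.3}$$

**Definition 2.2:** The *planning horizon* $L_*$ of a cascade is the solution $L\ge1$ of

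$$\sigma L=(D+\sigma)\,P(1-1/L). \tag{2.4}$$

The left side increases with $L$. The right side is continuous and nonincreasing, and equals $D+\sigma$ at $L=1$. So the solution exists, is unique, and lies in $[1,\kappa]$.

## 2.3 Follow the Perturbed Leader

A perturbed-leader policy draws $\gamma\sim\mathcal N(0,I)$ once and caches $\mathrm{top}(\theta+\eta\gamma)$, where $\theta$ is a vector of scores. We need to know which files are exchanged when the scores move.

**Lemma 2.1.** Fix $\theta,d\in\mathbb R^N$ and $\eta>0$. As $s$ runs from $0$ to $1$, the cache $\mathrm{top}(\theta+sd+\eta\gamma)$ almost surely changes only by *swaps*. In a swap, a file $i$ replaces a file $j$ with $d_i>d_j$ at the moment their perturbed scores are equal. Each pair swaps at most once. There are numbers $w_{ij}=w_{ji}\ge0$ such that

$$\mathbb P(i\text{ and }j\text{ swap})=w_{ij}|d_i-d_j| \tag{2.5}$$

and, for every $b\in\mathbb R^N_{\ge0}$,

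$$\sum_{i<j}w_{ij}(b_i+b_j)\le\frac{2\sqrt\Lambda}{\eta}S(b). \tag{2.6}$$

*Proof.* The perturbed scores are lines in $s$. Almost surely no two coincide, no three meet at a point, and there are no ties at $s=0$ or $s=1$. So the cache changes exactly when two lines cross with $C-1$ lines above them.

Let $f$ be the density of $\eta\gamma_1$. Let $\pi_{ij}(s,u)$ be the probability that exactly $C-1$ scores other than those of $i$ and $j$ exceed $u$ at time $s$. Define

$$w_{ij}(s)=\int f(u-\theta_i-sd_i)\,f(u-\theta_j-sd_j)\,\pi_{ij}(s,u)\,du,\qquad w_{ij}=\int_0^1w_{ij}(s)\,ds .$$

Lines $i$ and $j$ cross at time $s$ and height $u$ when

$$(\eta\gamma_i,\eta\gamma_j)=(u-\theta_i-sd_i,\ u-\theta_j-sd_j).$$

This change of variables has Jacobian $|d_i-d_j|$, which proves (2.5). If $d_i=d_j$, both sides of (2.5) vanish.

Now fix $s$. Let $\tau_i$ be the $C$-th largest perturbed score among the files other than $i$, and put $\zeta_i=(\tau_i-\theta_i-sd_i)/\eta$. The density of $\tau_i$ is $\sum_{j\ne i}f(u-\theta_j-sd_j)\pi_{ij}(s,u)$. Writing $\varphi$ and $\bar\Phi$ for the standard normal density and tail, we get

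$$\sum_{j\ne i}w_{ij}(s)=\frac1\eta\,\mathbb E\,\varphi(\zeta_i),\qquad \bar y_i:=\mathbb P(i\text{ is cached at time }s)=\mathbb E\,\bar\Phi(\zeta_i).$$

For every real $a$, with $a_0=\sqrt{2\Lambda}$,

$$\varphi(a)=\int_a^\infty u\varphi(u)\,du\le a_0\bar\Phi(a)+\varphi(a_0)\le\sqrt{2\Lambda}\,\bar\Phi(a)+\frac C{2N}.$$

Both $\bar y$ and $(C/N)\mathbf 1$ lie in $[0,1]^N$ and have sum $C$, so their inner products with $b$ are at most $S(b)$. Therefore

$$\sum_ib_i\sum_{j\ne i}w_{ij}(s)\le\frac{\sqrt{2\Lambda}+1/2}{\eta}S(b)\le\frac{2\sqrt\Lambda}\eta S(b).$$

Integrating over $s$ gives (2.6). □

# Chapter 3. Performance Analysis

## 3.1 OFTPL with Discounted Hints

Algorithm 1 adds a hint $Z_t$ to the counts. The usual choice is $Z_t=\tilde x_t$. We will instead let $Z_t$ estimate the discounted demand $x_t+\rho x_{t+1}+\rho^2x_{t+2}+\cdots$.

> **Algorithm 1** OFTPL with Hints
>
> **Input:** $\eta>0$
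> **Sample:** $\gamma\sim\mathcal N(0,I)$
> **for** $t=1$ to $n$ **do**
> &emsp; Obtain a hint $Z_t\in\mathbb R^N$ that does not depend on $\gamma$
> &emsp; $y_t\leftarrow\mathrm{top}(X_{t-1}+Z_t+\eta\gamma)$
> &emsp; Serve $x_t$ and set $X_t\leftarrow X_{t-1}+x_t$
> **end for**

**Theorem 3.1.** Let $L\ge2$ and $\rho=1-1/L$. For any hints and any vector $Z_{n+1}$, define the temporal-difference errors

$$\delta_t=x_t+\rho Z_{t+1}-Z_t .$$

The regret of Algorithm 1 satisfies

$$\mathbb E[R]\le2C\sqrt\Lambda\left(\eta+\frac1{\eta L}\sum_{t=1}^n\big(D+L\|\delta_t\|_{(C)}\big)^2\right)+\|Z_{n+1}\|_1. \tag{3.1}$$

*Proof.* For $t\le n+1$ put

$$\theta_t=X_{t-1}+Z_t,\qquad y_t=\mathrm{top}(\theta_t+\eta\gamma),\qquad\Psi_t=\langle y_t,X_{t-1}+\eta\gamma\rangle.$$

Then $\Psi_{t+1}-\Psi_t=\langle y_t,x_t\rangle+\langle y_{t+1}-y_t,X_t+\eta\gamma\rangle$. Summing over $t$ gives

$$R\le S(X_n)-\Psi_{n+1}+\Psi_1+\sum_{t=1}^n\Gamma_t, \tag{3.2}$$

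where

$$\Gamma_t=\langle y_{t+1}-y_t,\ \theta_{t+1}+\eta\gamma-Z_{t+1}\rangle+\frac D2\|y_{t+1}-y_t\|_1 .$$

*1) The boundary terms.* Let $u=\mathrm{top}(X_n)$. By the choice of $y_{n+1}$,

$$\Psi_{n+1}\ge\langle u,X_n+\eta\gamma\rangle+\langle u-y_{n+1},Z_{n+1}\rangle.$$

Hence $\mathbb E\,\Psi_{n+1}\ge S(X_n)-\|Z_{n+1}\|_1$.

Next, $S(\gamma)$ is the maximum of $\binom NC\le e^{C\Lambda}$ centred Gaussian variables of variance $C$. So $\mathbb E\,\Psi_1\le\eta\,\mathbb E\,S(\gamma)\le\eta C\sqrt{2\Lambda}$.

*2) The terms $\Gamma_t$.* Fix $t$, and write $\delta=\delta_t$ and $d=\theta_{t+1}-\theta_t$. By the definition of $\delta$,

$$d=x_t+Z_{t+1}-Z_t=\delta+Z_{t+1}/L. \tag{3.3}$$

Decompose $y_{t+1}-y_t$ into the swaps of Lemma 2.1. Their number is at least $\frac12\|y_{t+1}-y_t\|_1$.

Suppose that $i$ replaces $j$ at time $s$, and put $v_{ij}=|d_i-d_j|$. The perturbed scores of the two files are equal at time $s$, so they differ by $(1-s)v_{ij}$ at time $1$. By (3.3),

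$$Z_{t+1,i}-Z_{t+1,j}=L(v_{ij}-\delta_i+\delta_j).$$

Put $A_i=D/2+L|\delta_i|$. Since $L\ge2$, the swap contributes to $\Gamma_t$ at most

$$D+(1-s)v_{ij}-L(v_{ij}-\delta_i+\delta_j)\le A_i+A_j-\frac L2v_{ij}.$$

Using (2.5), maximizing over $v_{ij}$, and then using (2.6), we obtain

$$\mathbb E\,\Gamma_t\le\sum_{i<j}w_{ij}v_{ij}\Big(A_i+A_j-\frac L2v_{ij}\Big)\le\sum_{i<j}w_{ij}\frac{A_i^2+A_j^2}{L}\le\frac{2C\sqrt\Lambda}{\eta L}\|A\|_{(C)}^2 .$$

Finally, $\|A\|_{(C)}\le D+L\|\delta\|_{(C)}$. Substituting in (3.2) proves the theorem. □

Swaps with large relative speed $v_{ij}$ reduce the regret, and slow swaps are unlikely. This is why the switching cost enters (3.1) as $D^2/L$.

## 3.2 Upper Bound for Cascades

A linear predictor can forecast several batches ahead by treating its own predictions as data. Let $\hat x_{\tau|t}$ be the forecast of batch $\tau$ made before batch $t$. Thus $\hat x_{\tau|t}=x_\tau$ for $\tau<t$, and

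$$\hat x_{\tau|t}=\mu+\sum_{j\ge1}a_j(\hat x_{\tau-j|t}-\mu)\qquad\text{for }\tau\ge t .$$

We use the hints

$$Z_t=\sum_{j=0}^{n-t}\rho^j\,\hat x_{t+j|t},\qquad Z_{n+1}=0. \tag{3.4}$$

For the previous-batch predictor this is $Z_t=L(1-\rho^{n-t+1})\,x_{t-1}$. In that case the policy simply multiplies the usual hint by about $L$.

**Theorem 3.2.** Let $P$ be a cascade of order $k$, and use Algorithm 1 with the hints (3.4). The following bounds hold on every sequence of error level $\sigma$, with $\eta$ chosen from the known parameters.

(a) With $L=2L_*$,
$$\mathbb E[R]\le12\cdot2^k\,C(D+\sigma)\sqrt{n\Lambda/L_*}.$$

(b) With $L=2$, if $m\ge C\sigma$,
$$\mathbb E[R]\le9\cdot2^k\sqrt{C(D+\sigma)T\Lambda}.$$

*Proof.* Consider the forecast revisions $r_j=\hat x_{t+j|t+1}-\hat x_{t+j|t}$. They satisfy $r_j=0$ for $j<0$, $r_0=e_t$, and $r_j=\sum_la_lr_{j-l}$ for $j\ge1$. Hence $r_j=c_je_t$, and

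$$\delta_t=\sum_{j=0}^{n-t}\rho^jr_j=e_t\sum_{j=0}^{n-t}c_j\rho^j .$$

By (2.3), the last sum lies between $0$ and $1/P(\rho)$.

(a) Here $\rho$ is the midpoint of $1-1/L_*$ and $1$. Equations (2.3) and (2.4) give $L\sigma/P(\rho)\le2^{k+1}(D+\sigma)$. Put $A=2^{k+2}(D+\sigma)$. By Minkowski's inequality and (2.1), the sum in (3.1) is at most

$$n\big(D+L\sigma/P(\rho)\big)^2\le nA^2.$$

With $\eta=A\sqrt{n/L}$ we get $\mathbb E[R]\le4CA\sqrt{n\Lambda/L}$, which implies (a).

(b) Now $1/P(\rho)\le2^k$. Since $\|e_t\|_1\le2^k\cdot2m$, we have $\|\delta_t\|_1\le2\cdot4^km$. Backward induction in $Z_t=x_t-\delta_t+Z_{t+1}/2$ gives $\|Z_t\|_1\le6\cdot4^km$. So the vector in (3.3) satisfies $\|d\|_1\le5\cdot4^km$.

By Lemma 2.1 with $b_i=|d_i|$, the expected number of swaps per batch is at most $2\sqrt\Lambda\,\|d\|_1/\eta$. Apply (3.1) with switching cost zero, and add $D$ for every swap:

$$\mathbb E[R]\le2C\sqrt\Lambda\left(\eta+\frac{4^kn}{\eta}\Big(2\sigma^2+\frac{5Dm}C\Big)\right)\le2C\sqrt\Lambda\left(\eta+\frac{5\cdot4^k(D+\sigma)T}{C\eta}\right).$$

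Optimizing $\eta$ proves (b). □

## 3.3 Lower Bound for All Policies

The adversary sends pulses of popularity with random signs. Each pulse is too small to repay a fetch, and smooth enough for the predictor to follow. Lemma 3.1 uses the first property, and Lemma 3.2 provides the second.

**Lemma 3.1.** Let $2C\le K\le N$ and $q=\lfloor\log_2(K/C)\rfloor$. Let $g_0,\dots,g_{J-1}\in[0,m/K]$ satisfy $\sum_{j\ge1}g_j\le D/2$, and put $G=\sum_{j\ge0}g_j$. If $n\ge qJ$, there are a vector $\mu$ and a random request sequence on which every policy has

$$\mathbb E[R]\ge\tfrac12\,CG\sqrt{qn/J}.$$

Each coordinate of $x-\mu$ is a sum of disjoint shifted copies of $\pm(g_0,\dots,g_{J-1})$, plus a rounding error of magnitude at most $1$ per batch.

*Proof.* Let $\mu$ equal $m/K$ on $K$ files and zero on the rest. Among these $K$ files, give each label in $\{-1,1\}^q$ to exactly $C$ files. Let $v^r_i$ be the $r$-th entry of the label of file $i$, or zero if $i$ has no label. The entries of $v^r$ sum to zero.

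Divide time into $q$ stages. Each stage has $M=\lfloor n/(qJ)\rfloor$ blocks of $J$ batches, and each block has an independent uniform sign $\epsilon$. In a block of stage $r$ that starts at time $t_0$, set

$$\bar x_{t_0+j}=\mu+\epsilon\,g_jv^r,\qquad0\le j<J.$$

After the last stage, set $\bar x_t=\mu$. All these vectors are nonnegative and have sum $m$.

To obtain integer batches, draw independent variables $U_t$ uniform on $[0,1)$ and put

$$x_{t,i}=\Big\lfloor U_t+\sum_{l\le i}\bar x_{t,l}\Big\rfloor-\Big\lfloor U_t+\sum_{l<i}\bar x_{t,l}\Big\rfloor .$$

Then $x_t$ is a valid batch with $\|x_t-\bar x_t\|_\infty\le1$. Its mean, given all the signs and the past, is $\bar x_t$. In particular, $\mathbb E\langle y_t,x_t\rangle=\mathbb E\langle y_t,\bar x_t\rangle$.

*1) The policy.* The vector $\mu$ contributes at most $Cm/K$ hits per batch. Within a block, the remaining contribution is

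$$\sum_jg_j\epsilon\langle v^r,y_{t_0+j}\rangle\le G\epsilon\langle v^r,y_{t_0}\rangle+\sum_{j\ge1}g_j\|y_{t_0+j}-y_{t_0}\|_1 .$$

The first term has mean zero, because $y_{t_0}$ is independent of $\epsilon$. The second is at most $\frac D2\sum_{j=1}^{J-1}\|y_{t_0+j}-y_{t_0+j-1}\|_1$, which is the switching cost paid inside the block. So the expected number of hits minus the switching cost is at most $nCm/K$.

*2) The fixed cache.* Let $\Sigma_r$ be the sum of the signs in stage $r$. Take the $C$ files with label $(\operatorname{sign}\Sigma_r)_{r\le q}$, where $\operatorname{sign}0=1$. Their expected number of hits is $nCm/K+CG\sum_r\mathbb E|\Sigma_r|$.

Khintchine's inequality [19] gives $\mathbb E|\Sigma_r|\ge\sqrt{M/2}$. Since $M\ge n/(2qJ)$, the bound follows. □

**Lemma 3.2.** Let $\ell\ge1$ be an integer and $B(z)=(1+z+\dots+z^{\ell-1})/\ell$. Every cascade of order $k$ satisfies

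$$\|PB^k\|_1\le4^kP(1-1/\ell).$$

*Proof.* The norm is submultiplicative, so it suffices to treat one average. Write $P(z)=P(1)+\sum_ja_j(1-z^j)$ and $\rho=1-1/\ell$. We have

$$\|(1-z^j)B\|_1=2\min\{1,j/\ell\}\le4(1-e^{-j/\ell})\le4(1-\rho^j).$$

Therefore $\|PB\|_1\le P(1)+4\sum_ja_j(1-\rho^j)\le4P(\rho)$. □

**Theorem 3.3.** Let $P$ be a cascade of order $k$. Assume $\sigma\ge2^{k+1}$, $2C\le K\le N$ and $m\ge K\sigma$. Put

$$L=\max\{L_*,\ K(D+\sigma)/m\}.$$

If $n\ge2(k+1)L\log_2(K/C)$, then

$$R^*\ge\frac{C(D+\sigma)}{20\cdot4^k\sqrt{k+1}}\sqrt{\frac{n\ln(eK/C)}L}.$$

This holds even if the adversary must keep $\|e_t\|_\infty\le\sigma$ in every batch.

*Proof.* We choose the pulse of Lemma 3.1 in two cases.

*1) $D\le\sigma$.* Take $J=1$ and $g_0=\sigma/2^{k+1}\le m/K$. Before rounding, every prediction error is at most $\|P\|_1g_0\le\sigma/2$.

*2) $D>\sigma$.* Take

$$\ell=\lceil L\rceil,\qquad J=(k+1)\ell,\qquad h=\frac D{2\cdot4^k\ell}.$$

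Let $g_j$ be the coefficients of $h\ell B(z)^{k+1}$, a polynomial of degree less than $J$. Then $0\le g_j\le h\le m/K$ and $G=h\ell\le D/2$.

Before rounding, each coordinate of $x-\mu$ is $B^k$ applied to a sequence of disjoint rectangles of height $\pm h$. By Lemma 3.2, the inequality $\ell\ge L_*$ and (2.4), every prediction error is at most

$$4^khP(1-1/\ell)\le\frac D{2\ell}\cdot\frac{\sigma L_*}{D+\sigma}\le\frac\sigma2 .$$

In both cases, rounding adds at most $\|P\|_1\le2^k\le\sigma/2$ to each error. So every realization has $\|e_t\|_\infty\le\sigma$.

In both cases we also have $G\ge(D+\sigma)/4^{k+1}$ and $J\le2(k+1)L$. Since $q\ge\frac13\ln(eK/C)$ and $8\sqrt6<20$, Lemma 3.1 gives the stated bound on average over the sequences. For each policy, some sequence does at least as well for the adversary as this average. □

We can now combine the two directions.

**Corollary 3.1.** Let $P$ be a cascade of order $k$. Assume $\sigma\ge2^{k+1}$ and $n\ge2(k+1)\kappa\log_2(N/C)$. The following hold with constants depending only on $k$.

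(a) If $m\ge N(D+\sigma)/L_*$, then
$$R^*=\Theta\Big(C(D+\sigma)\sqrt{n\Lambda/L_*}\Big).$$

(b) For every $m\ge2C\sigma$, we have $\Omega(\mathcal R)\le R^*\le O(\sqrt\Lambda\,\mathcal R)$, where
$$\mathcal R=\min\Big\{C(D+\sigma)\sqrt{n/L_*},\ \sqrt{C(D+\sigma)T}\Big\}.$$

*Proof.* The upper bounds are Theorem 3.2. For the lower bounds, apply Theorem 3.3 with $K=N$ in (a) and $K=2C$ in (b). Since $L_*\le\kappa$, in both cases $m\ge K\sigma$ and $L\le\kappa$. □

For $D\ge\sigma$, part (b) identifies a critical batch size of order $CD/L_*$. Below it, no policy improves on the order $\sqrt{CDT}$. Above it, at a fixed error level and up to the factor $\sqrt\Lambda$, the regret is smaller than $\sqrt{CDT}$ by the factor $\sqrt{mL_*/(CD)}$.

## 3.4 General Linear Predictors of Finite Order

A fitted autoregression need not be a cascade. Its coefficients may have any signs, and it may be unstable. If the constants may depend on the predictor, only one feature of it matters.

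**Theorem 3.4.** Let $P(z)=(1-z)^kQ(z)$, where $Q$ is a real polynomial with $Q(0)=1$ and $Q(1)\ne0$. Assume $\sigma\ge2^{k+1}\|Q\|_1$ and $m\ge N(D+\sigma)$. For all $n$ sufficiently large in terms of the other parameters,

$$R^*=\Theta\Big(C\,\sigma^{\frac1{2k+2}}(D+\sigma)^{\frac{2k+1}{2k+2}}\sqrt{n\Lambda}\Big),$$

with constants depending only on $P$.

*Proof.* *1) Lower bound.* Apply Theorem 3.3 to the cascade $(1-z)^k$, with $K=N$ and error level $\sigma'=\sigma/\|Q\|_1\le\sigma$. Its planning horizon is $(1+D/\sigma')^{1/(k+1)}$, which gives the claimed order. The errors of $P$ are obtained by applying $Q$ to the errors of $(1-z)^k$. On the hard sequences they are therefore at most $\sigma$ in magnitude.

*2) Upper bound.* Choose $L_0\ge2$ such that $|Q(\rho)|\ge|Q(1)|/2$ for $1-1/L_0\le\rho\le1$. Put $L=L_0\kappa^{1/(k+1)}$ and $\rho=1-1/L$. Define the polynomial $F$ and the hints by

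$$F(z)=\frac{1-P(z)/P(\rho)}{z-\rho},\qquad Z_t=L\mu+[F(x-\mu)]_{t-1}.$$

Since $1+(\rho-z)F(z)=P(z)/P(\rho)$ and $1+\rho L-L=0$, we have $\delta_t=e_t/P(\rho)$. Moreover,

$$\frac{L\sigma}{|P(\rho)|}\le\frac{2L_0^{k+1}}{|Q(1)|}(D+\sigma).$$

Theorem 3.1 with $\eta=(D+\sigma)\sqrt{n/L}$ now gives

$$\mathbb E[R]\le O\big(C(D+\sigma)\sqrt{n\Lambda/L}\big)+\|Z_{n+1}\|_1 .$$

The last term is at most $Lm+2m\|F\|_1$, which does not depend on $n$. □

## 3.5 OFTPL with One-Step Hints

The policy in [1] caches $\mathrm{top}(X_{t-1}+\tilde x_t+\eta_t\gamma)$, with $\eta_t$ nondecreasing. We show that tuning $\eta_t$ cannot replace the change of hint.

**Theorem 3.5.** Let $N=2$, $C=1$, $D\ge4$ and $n\ge D^2$, and let $m\ge D/2$ be even. Use the previous-batch predictor. There is a sequence with $\|e_t\|_\infty\le1$ on which this policy has

$$\mathbb E[R]\ge cD\sqrt n,$$

where $c>0$ is an absolute constant. This holds for all positive nondecreasing $\eta_t$, which may depend on the requests but not on $\gamma$.

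*Proof.* Put $h=\lfloor D/4\rfloor$, $r=\lfloor\sqrt n/4\rfloor\ge h$ and $H=hr\ge D\sqrt n/64$. We take $\mu=(m/2,m/2)$ and $x_t=\mu+(g_t,-g_t)$, with $g_0=0$.

A *climb* is the sequence of values

$$1,2,\dots,h-1,\ h,\dots,h,\ h-1,\dots,1,0,$$

in which $h$ appears $r-h+1$ times. Its sum is $H$ and its length is at most $2r$. A *descent* is its negative.

Let $(g_t)$ consist of $r$ climb–descent cycles, then two climbs, then zeros. The cycles and the two climbs take at most $8r^2\le n$ batches. Consecutive values differ by at most $1$. The partial sums $G_t$ lie in $[0,2H]$, and $G_n=2H$.

Let $u_t=1$ if file 1 is cached, and $u_t=-1$ otherwise. With $\zeta=(\gamma_2-\gamma_1)/2$, almost surely

$$u_t=1\iff G_{t-1}+g_{t-1}>\eta_t\zeta .$$

Call a switch at time $t$ *up* if $u_t=1$ and *down* otherwise. Summation by parts gives

$$R=G_n(1-u_n)+\sum_{\text{up}}(D+2G_{t-1})+\sum_{\text{down}}(D-2G_{t-1}). \tag{3.5}$$

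If $\zeta<0$, every down switch has $G_{t-1}\le h$, so $R\ge0$.

If $\zeta>0$, the threshold $\eta_t\zeta$ is nondecreasing. Pair each down switch, at time $t$, with the next up switch, at time $t'$. Then $G_{t'-1}-G_{t-1}\ge-2h$, so the pair contributes at least $2D-4h\ge D$. A last unpaired down switch is paired with the term $G_n(1-u_n)=4H$, and this pair also contributes at least $D$. All remaining terms are nonnegative. Thus $R$ is at least $D$ times the number of down switches.

Let $t_0$ be the first batch after the cycles. There are two cases.

*1) $\eta_{t_0}\le H$.* On the event $0<\zeta<1$, the threshold lies in $(0,H)$ up to time $t_0$. Every cycle then forces a down switch, so $R\ge Dr\ge H$.

*2) $\eta_{t_0}>H$.* On the event $\zeta>3$, we have $u_t=-1$ for all $t\ge t_0$. The last down switch, if there is one, has $G_{t-1}\le H$. So (3.5) gives $R\ge2H$.

Both events have fixed positive probability, and $R\ge0$ almost surely. □

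On the same sequence, Theorem 3.2(a) applies with $\sigma=1$ and $L_*=\sqrt{D+1}$. It gives regret $O(D^{3/4}\sqrt n)$.

# Chapter 4. Examples

The results in this chapter are evaluations of Corollary 3.1. We report no simulations.

## 4.1 Comparison of Different Predictors

Under the conditions of Corollary 3.1(a), the regret is of order $C\sigma\sqrt{n\Lambda}$ times the factor $\kappa/\sqrt{L_*}$. This factor equals $1$ when $D=0$, so it measures the price of switching.

**Table 4.1.** Planning horizon and price of switching, up to constants

| Predictor | $P(z)$ | $L_*$ | $\kappa/\sqrt{L_*}$ |
|---|---|---|---|
| Constant | $1$ | $\kappa$ | $\kappa^{1/2}$ |
| Previous batch | $1-z$ | $\kappa^{1/2}$ | $\kappa^{3/4}$ |
| Mean of the last $W$ batches | $1-\frac1W\sum_{j=1}^Wz^j$ | $\min\{\kappa,\sqrt{\kappa W}\}$ | $\kappa^{1/2}+\kappa^{3/4}W^{-1/4}$ |
| Linear extrapolation | $(1-z)^2$ | $\kappa^{1/3}$ | $\kappa^{5/6}$ |
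| Differences of real order $\alpha\ge0$ | $(1-z)^\alpha$ | $\kappa^{1/(\alpha+1)}$ | $\kappa^{(2\alpha+1)/(2\alpha+2)}$ |

The third row uses $P(1-1/L)=\Theta(\min\{1,W/L\})$. The same estimate holds for exponential smoothing with weight $1/W$ and for the seasonal predictor $\tilde x_t=x_{t-W}$.

The last row is a cascade of order $\lceil\alpha\rceil$, because $(1-z)^\beta$ is an average for $0\le\beta\le1$. So every exponent of $D$ in $[1/2,1)$ occurs. At equal error, a predictor that adapts more slowly gives a better guarantee, because its accuracy says more about the distant future.

## 4.2 Batched Requests

Take $N=2C$ and $\sigma=\sqrt{m/C}$, which is the order of the sampling noise when all files are equally popular. Assume $m\ge16C$ and a long enough horizon. For the previous-batch predictor, Corollary 3.1(b) gives the worst-case regret at this error level:

$$R^*=\Theta\left(\sqrt{CT}\,\min\Big\{\big(1+D\sqrt{C/m}\big)^{3/4},\ \sqrt{D+\sigma}\Big\}\right).$$

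For large $D$, the regret has order $\sqrt{CDT}$ until $m$ reaches order $CD^{2/3}$. It then decreases as $m^{-3/8}$. From $m$ of order $CD^2$ onwards it is $\Theta(\sqrt{CT})$, and the switching cost no longer affects its order.

## 4.3 Real-Valued Requests

The condition $\sigma\ge2^{k+1}$ was used only for rounding. If batches may have real entries, Corollary 3.1 holds for every $\sigma>0$. For $C=1$ this is prediction with expert advice.

Fix $D>0$, $m$, $N$, $C$ and the total squared error $n\sigma^2$, and let $n\to\infty$. For the filter $(1-z)^\alpha$, the conditions of part (a) eventually hold. The minimax regret then grows as $n^{(2\alpha+1)/(4\alpha+4)}$.

# Chapter 5. Conclusions

With switching costs, the accuracy of a predictor does not determine the minimax regret. For cascades of averages, the missing information is the planning horizon $L_*$. Under the conditions of Corollary 3.1(a), a perturbed leader that discounts its forecasts over this horizon is optimal up to a constant depending only on the order of the cascade. The one-step hint can lose a factor of order $D^{1/4}$.

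Three questions remain open. Our policy is tuned with $n$ and $\sigma$, and we have not given a version that adapts to them. For small batches and large catalogs, a factor $\sqrt\Lambda$ separates our bounds. Finally, for predictors that are not cascades, we do not have a formula whose constants are uniform in the coefficients.
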